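# Quantizing Barycenters of Persistence Diagrams: a Sharp Asymptotic Gap of 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycenters of persistence diagrams can be computed through a convex relaxation in which points carry fractional masses. This relaxation has been claimed to be tight. We ask what it costs to return to masses that are multiples of $1/k$, where $k=1$ corresponds to genuine diagrams. For three diagrams and every $k$, the energy can be forced up by a factor arbitrarily close to $4/3$. Conversely, for any fixed number of diagrams, a factor $4/3+\varepsilon$ suffices once $k$ is large, whatever the number and position of their points. The constant is Grünbaum's maximal projection constant of a normed plane. It enters through a theorem showing that vector-valued flows in planar graphs have rank at most two at a suitable scale.

## 1 Introduction

A persistence diagram (PD) records the topological features of a data set as a finite multiset of points above the diagonal of the plane. Summarizing or clustering a population of data sets then requires averaging diagrams.

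**Means of PDs.** The usual average is the Fréchet mean (Mileyko et al., 2011; Turner et al., 2014), which minimizes a non-convex energy. Lacombe, Cuturi and Oudot (2018) obtain a convex problem by minimizing the same energy over measures, and suggest quantizing the output to recover spiked diagrams. We study the unavoidable cost of that last step. Does it vanish if the masses are quantized finely enough?

**Related work.** The supplement of Lacombe et al. (2018) asserts that some relaxed minimizer is a diagram, as does Theorem 4.4 in the arXiv version of Divol and Lacombe (2021). The first of these arguments uses total unimodularity. That property holds for each marginal constraint, but fails for three of them taken together.

In optimal transport (OT), the corresponding assertion is the Monge ansatz, which can fail for three marginals (Friesecke, 2019). Emami and Pass (2024) found a planar counterexample for the quadratic cost. Placed far from the diagonal, it already contradicts tightness. The largest loss in their experiments is 4.3%, and they ask for rigorous estimates. On the algorithmic side, the hub heuristic of Bandelt et al. (1994) matches all inputs to one of them. Kuroki and Matsui (2009) use a randomized version to obtain the ratio $5/2-3/N$ for $N$ point clouds.

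**Contributions.** We show that the loss can approach $4/3$ at every resolution $k$ (§3). Our main result is that it is at most $4/3+o(1)$ as $k\to\infty$, for every fixed $N$ (§4). The bounds given by hub arguments, in contrast, tend to at least $2$ as $N$ grows. Both results also hold for ordinary Wasserstein barycenters of planar point clouds.

**Notations.** A measure is *$k$-quantized* if it is a finite sum of atoms of mass $1/k$. A *cloud* is a $1$-quantized measure on $\mathbb R^2$. We write $\sigma_3(M)$ for the third largest singular value of a matrix, or $0$ if there is none. Constants $C$ depend only on $N$ and may change from line to line.

## 2 Background on OT and TDA

**Diagram metrics.** Let $W_2$ be the quadratic Wasserstein distance between measures of equal, unnormalized mass. For finite measures above the diagonal, put
$$d(\mu,\mu')=\inf W_2(\mu+\alpha,\mu'+\beta),$$
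where $\alpha,\beta$ range over finite measures on the diagonal that equalize the masses. This is the distance used by Lacombe et al. (2018). On diagrams it is the partial matching distance $d_2$.

**Definition.** Given diagrams $D_1,\dots,D_N$, let $\mathcal E(\mu)=\sum_i d(\mu,D_i)^2$. Let $\mathcal E_\infty$ be its infimum over all finite measures, and $\mathcal E_k$ its infimum over $k$-quantized ones. The *quantization gap* is
$$g_N(k)=\sup \mathcal E_k/\mathcal E_\infty,$$
the supremum being over families of $N$ diagrams that are not all equal.

Thus $\mathcal E_1$ is the energy of a true Fréchet mean, and tightness would mean $g_N(1)=1$.

**Theorem.** *Let $N\ge3$.*

1. $\limsup_{k\to\infty}g_N(k)\le \frac43$.
2. *For every $k\geq 1$,* $\ \frac43\cdot\frac{\lfloor N/3\rfloor}{\lceil N/3\rceil}\le g_N(k)\le 2-\frac1{N-1}$.

*In particular, $\lim_k g_N(k)=\inf_k g_N(k)=4/3$ whenever $3$ divides $N$.*

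**Barycenters and plans.** For a family $\nu=(\nu_1,\dots,\nu_N)$ of finitely supported planar measures of equal mass, let $V_\infty(\nu)=\inf_\mu\sum_iW_2^2(\mu,\nu_i)$. Let $V_k(\nu)$ be the same infimum over $k$-quantized $\mu$. Both are subadditive in $\nu$. Their square roots are $1$-Lipschitz for the distance $(\sum_iW_2^2(\nu_i,\nu_i'))^{1/2}$.

A *tuple* $\tau=(x_1,\dots,x_N)$ has mean $z_\tau$ and cost
$$c(\tau)=\sum_i|x_i-z_\tau|^2=\frac1N\sum_{i<j}|x_i-x_j|^2 .$$
Then $V_\infty(\nu)$ is the minimum of $\int c\,d\gamma$ over plans $\gamma$ with marginals $\nu_i$ (Agueh and Carlier, 2011; Anderes et al., 2016). By Birkhoff's theorem, two $k$-quantized measures have a $k$-quantized optimal plan. So for clouds, $V_k$ is the same minimum over $k$-quantized plans, and $V_1$ is the Monge cost.

The diagonal does not affect the gap.

**Proposition 1.** *$g_N(k)$ equals the supremum of $V_k(\nu)/V_\infty(\nu)$ over families of $N$ clouds of equal mass that are not all equal.*

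By continuity, upper bounds need only be proved when all points of all the clouds are distinct.

**Projection constants.** We use the following statement, conjectured by Grünbaum (1960) and proved by Chalmers and Lewicki (2010). Deręgowska and Lewandowska (2022) give a short proof.

> Every subspace of dimension at most two of the real space $\ell_\infty^n$ is the range of a projection of norm at most $4/3$.

## 3 The relaxation is not tight at any resolution

**Three triangular arrays.** Let $T_n=\{x\in\mathbb Z_{\ge0}^3:x^1+x^2+x^3=n\}$. We give its plane the Euclidean norm $|v|^2=\frac12\sum_i(v^i)^2$, so that neighbors are at distance $1$. Let $q$ divide $n+1$. Cut the side $\{x^i=0\}$ into $q$ equal blocks of consecutive points. Let $\nu_i$ be $T_n$ with the first point of each of these blocks removed.

**Proposition 2.** *These three clouds satisfy $V_\infty\le n(\sqrt{q/2}+\sqrt3)^2$. For fixed $k$ and $q$, they satisfy $\liminf_{n\to\infty}V_k/n\ge 2q/3$.*

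A fractional plan can spread its mass over all the small upward triangles. A quantized plan must concentrate along curves, where this is impossible. Letting $q\to\infty$ gives $g_3(k)\ge4/3$. Repeating each cloud $\lfloor N/3\rfloor$ or $\lceil N/3\rceil$ times gives the lower bound of the Theorem.

Dense chains of points are used in a similar way by Andoni et al. (2018). Our certificate is a calibration in the spirit of Marchese and Massaccesi (2016).

**A bound for genuine diagrams.** Hub rounding of an optimal plan gives the upper bound in part 2, since $V_k\le V_1$.

**Proposition 3.** *Any $N$ clouds of equal mass satisfy $V_1\le(2-\frac1{N-1})V_\infty$.*

## 4 Rounding within a factor 4/3

Two measures can be averaged without any quantization loss. We therefore split the diffuse part of an optimal plan into problems with only two distinct inputs. In each of them, the inputs indexed by a set $S$ move together while the others stay still. This splitting costs a factor $4/3$ when a certain matrix has rank two, and planarity provides the rank condition.

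**The rank-two inequality.** From now on $S$ ranges over the non-empty subsets of $\{2,\dots,N\}$, and $n_S=|S|(N-|S|)$. For $v\in\mathbb R^{\{2,\dots,N\}}$ put $v(S)=\sum_{i\in S}v(i)$ and $\|v\|_{\rm cut}=\max_S|v(S)|/n_S$.

**Proposition 4.** *Let $M$ be a square matrix with rows $v_2,\dots,v_N$, and let $v_1=0$. Then*
$$\operatorname{tr}M\le\frac43\sum_{i<j}\|v_j-v_i\|_{\rm cut}+C\sigma_3(M).$$

**Flows in planar graphs.** Let $\Gamma$ be a finite planar metric graph, with edges viewed as intervals. Besides its length, each edge has a weight $\ell(e)>0$. A *partition* is obtained by cutting $\Gamma$ at finitely many interior points of edges and grouping the pieces into *cells*. Its *weight* is the sum of $\ell$ over the cuts.

A *flow* $F$ assigns a vector to each oriented edge and changes sign with the orientation. Its divergence at a vertex is its net outflow. Integrals and derivatives on $\Gamma$ are taken with respect to arc length.

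**Proposition 5.** *For all $m,\varepsilon,K_0$ there is $K$ with the following property. Let $h:\Gamma\to\mathbb R^m/\mathbb Z^m$ be $1$-Lipschitz, and let $F$ be an $\mathbb R^m$-valued flow. Assume*
$$|F|\le\ell,\qquad\int_\Gamma\ell\le1,\qquad\sum_{\text{vertices}}|\operatorname{div}F|\le K_0 .$$
*Then some partition of weight at most $K$ satisfies $\sum_{\text{cells }A}\sigma_3\big(\int_Ah'F^{T}\big)\le\varepsilon$.*

The closest statement we know is due to David and Kleiner (2016). They show that pointwise doubling spaces whose blow-ups are topological planes have at most two independent Alberti representations. Proposition 5 is quantitative and has no doubling assumption. Its proof combines the annulus argument of Klein et al. (1993), also used by Fujiwara and Papasoglu (2021), with a standard energy increment and the test field of Hardy's inequality.

**A planar graph adapted to the plan.** Let $\nu$ be a family of clouds whose points are all distinct. Let $P$ be the set of these points, $\lambda=\sum_i\nu_i$ its counting measure, and $V=V_\infty(\nu)$. Fix an optimal plan $\sum_\tau w_\tau\delta_\tau$ with all $w_\tau>0$.

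For each of its tuples put $r_\tau=\max_i|x_i-z_\tau|>0$. Let $B_\tau$ be the closed disc of center $z_\tau$ and radius $3r_\tau$. We call $[z_\tau,x_i]$ a *leg*, with *tip* $x_i$. Define
$$\omega(x)=\min_\tau\big(|x-z_\tau|+r_\tau\big),\qquad \operatorname{depth}(\tau)=\sum\{w_{\tau'}:\ r_{\tau'}\ge r_\tau,\ B_{\tau'}\cap B_\tau\ne\emptyset\}.$$

Tile the plane by the maximal dyadic squares $U$ with $\operatorname{diam}U\le\min_U\omega$. After a generic translation, legs avoid all dyadic corners and their endpoints avoid all dyadic lines. We keep only the squares that meet a leg. Their boundaries form a finite plane graph $G$, whose vertices are their corners.

**Measuring errors.** Let $\Phi$ be the set of locally Lipschitz $\psi:\mathbb R^2\to\mathbb R$ for which there are numbers $\rho_p\ge0$ with
$$\sum_{p\in P}\rho_p^2\le V,\qquad|\nabla\psi(x)|\le|x-p|+\rho_p\quad\text{for all }p\in P\text{ and a.e. }x .$$
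This set is convex and symmetric. For a signed measure $y$ on $P$ of total mass zero, put $\|y\|_*=\sup_{\psi\in\Phi}\int\psi\,dy$.

**Splitting the plan.** Given a threshold $\kappa$, call a tuple *light* if its depth is at most $\kappa$. Let $\nu_i^L$ be the marginals of the light part of the plan. Given real functions $a_{S,ij}$ ($i<j$) on the faces of $G$, define
$$y_S=\sum_{\tau\text{ light}}w_\tau\sum_{i<j}a_{S,ij}(z_\tau)(\delta_{x_j}-\delta_{x_i}),\qquad R_i=\nu_i^L-\nu_1^L-\sum_{S\ni i}y_S .\tag{1}$$
The measure $y_S$ is the common motion of the inputs in $S$, and $R_i$ is the residual. Note that $R_1=0$.

**Proposition 6.** *For $\varepsilon\in(0,1)$ there is $K=K(N,\varepsilon)$ such that one can choose $\kappa\in[1/K,\varepsilon^2]$ and functions $a_{S,ij}$ with:*

- *(a) $\sum_Sn_S|a_{S,ij}|\le4/3$ on every face, for all $i<j$;*
- *(b) $\sum_e|e|^2\,|\text{jump of }a_{S,ij}\text{ across }e|\le KV$ for all $S,i,j$, where $|e|$ is Euclidean length;*
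- *(c) $\sum_i\|R_i\|_*\le C\varepsilon V$.*

Condition (a) bounds the cost, (b) makes the measures $y_S$ cheap to quantize, and (c) lets us absorb the residuals. This yields the next statement, which with Proposition 1 proves part 1 of the Theorem.

**Proposition 7.** *For every sufficiently small $\varepsilon>0$ there is $k_0(N,\varepsilon)$ such that $V_k(\nu)\le(\frac43+C\sqrt\varepsilon)V_\infty(\nu)$ for all $k\ge k_0$ and all families of $N$ clouds of equal mass.*

All proofs are given in the supplementary material.

## 5 Conclusion

No fixed resolution makes the convex relaxation tight. For large resolutions its worst-case loss is at most $4/3+o(1)$, and this is sharp when $3$ divides $N$. The resolution $k_0$ given by our proof is far too large for practical use. We have not determined the asymptotic gap when $3$ does not divide $N$, nor the exact gap at $k=1$. For three diagrams the latter lies between $4/3$ and $3/2$.

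## 6 Supplementary material

### 6.1 Omitted proofs from Section 2

**Proof of Proposition 1.** Given clouds, translate them to distance at least $L$ above the diagonal. Then $\mathcal E_\infty\le V_\infty$. A $k$-quantized measure can be optimally matched to each diagram in packets of mass $1/k$. The cost is at least $L^2/(2k)$ if an input packet is matched to the diagonal. The same holds if a packet of the measure is matched to an input point for one diagram and to the diagonal for another. In all other cases, deleting the packets always matched to the diagonal leaves balanced transports. So $\mathcal E_k\ge V_k$ for large $L$.

Conversely, given diagrams, take a finitely supported $\mu$ with $\mathcal E(\mu)$ close to $\mathcal E_\infty$. Let $\alpha_i,\beta_i$ be finitely supported measures realizing $d(\mu,D_i)$. Let the integer $M$ exceed the masses of all these measures and diagrams. Fix a segment of the diagonal containing the atoms of all $\alpha_i,\beta_i$. Subdivide it with mesh at most $t$, using these atoms among the nodes. Let $\zeta$ put mass $6M$ on each node, and let $o$ be a node. Set
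$$\nu_i=D_i+\zeta-|D_i|\delta_o,\qquad\mu'=\mu+\zeta-|\mu|\delta_o .$$

Transport $\mu+\alpha_i$ to $D_i+\beta_i$. The remainders of $\mu'$ and $\nu_i$ have mass at least $4M$ at each node, and their distribution functions differ by at most $2M$. They can therefore be coupled by moves between neighboring nodes, at cost $O(t)$. Hence $V_\infty(\nu)\le\mathcal E(\mu)+O(t)$.

Also $\mathcal E_k\le V_k(\nu)$, by projecting any competitor onto the closed half-plane and deleting its diagonal part. Let $t\to0$. ∎

### 6.2 Omitted proofs from Section 3

**Proof of Proposition 2.** *The fractional plan.* Put $\theta=q/(n+1)$. Give weight $\theta$ to each tuple $(x+e_1,x+e_2,x+e_3)$ with $x\in T_{n-1}$, and weight $1-\theta$ to each $(x,x,x)$ with $x\in T_n$. The cost is $\theta|T_{n-1}|=qn/2$.

The $i$-th marginal is $1-\theta$ on the side $\{x^i=0\}$ and $1$ elsewhere. It is obtained from $\nu_i$ by letting the $j$-th point of each block, for $j\ge2$, send mass $1-(j-1)\theta$ to its predecessor. This costs at most $n$. Thus $\sqrt{V_\infty}\le\sqrt{qn/2}+\sqrt{3n}$.

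*Quantized plans.* Pass to a subsequence along which $V_k/n$ tends to its lower limit, which we may assume finite. Let $\gamma_n$ be optimal $k$-quantized plans. Let $J^n_{ij}$ be the $1$-current obtained by integrating the oriented segment $[x_i/n,x_j/n]$ against $\gamma_n$.

Since $|v|\le|v|^2$ for lattice vectors, these currents have bounded mass. Their boundaries have mass at most $2q$, and $kJ^n_{ij}$ has integer multiplicities. Integral currents in a compact set, with bounded mass and boundary mass, form a weakly sequentially compact family (Federer and Fleming, 1960). So along a subsequence $J^n_{ij}\to J_{ij}$, with $kJ_{ij}$ integral.

The current $J^n_{12}+J^n_{23}-J^n_{13}$ bounds a sum of triangles of total weighted area $O(V_k/n^2)\to0$. Hence $J_{23}=J_{13}-J_{12}$. There are therefore a rectifiable set $\Sigma$, a unit tangent field $t$, and functions $m_1=0,m_2,m_3$ on $\Sigma$ such that
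$$J_{ij}=(m_j-m_i)\,t\,\mathcal H^1|_\Sigma .$$

Let $\|v\|=\frac12\sum_i|v^i|$, which is at most $|v|^2$ on lattice vectors. Lower semicontinuity of total variation gives
$$\liminf_n 3V_k/n\ \ge\int_\Sigma\sum_{i<j}|m_i-m_j|\,\|t\|=2\int_\Sigma\big(\max_im_i-\min_im_i\big)\|t\| .$$
Since $\sum_it^i=0$, the right side is at least $2\int_\Sigma\sum_im_it^i=2\big(J_{12}(dx^2)+J_{13}(dx^3)\big)$. The points removed from $\nu_i$ satisfy $x^i=0$, so for every $n$,
$$J_{12}^n(dx^2)+J_{13}^n(dx^3)=\frac1n\int x^2\,d(\nu_2-\nu_1)+\frac1n\int x^3\,d(\nu_3-\nu_1)=q .$$
Hence $\liminf_n3V_k/n\ge2q$. ∎

**Proof of Proposition 3.** Assume all points are distinct. Let $\gamma$ be optimal and put $c_{ij}=\int|x_i-x_j|^2d\gamma$. Fix a hub index $l$. By Birkhoff's theorem there are independent random bijections $s_i$ from the points of $\nu_l$ to those of $\nu_i$, whose expectations are the $(l,i)$-marginals of $\gamma$. Here $s_l$ is the identity.

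Put $m_i(x)=\mathbb E[s_i(x)-x]$. Then
$$\mathbb E\sum_x\sum_{i<j}|s_i(x)-s_j(x)|^2=(N-1)\sum_{i\ne l}c_{li}-2\sum_x\sum_{i<j,\ i,j\ne l}\langle m_i(x),m_j(x)\rangle .$$
Any $N-1$ vectors satisfy $-2\sum_{i<j}\langle m_i,m_j\rangle\le\frac1{N-1}\sum_{i<j}|m_i-m_j|^2$. Jensen's inequality gives $\sum_x|m_i(x)-m_j(x)|^2\le c_{ij}$. Averaging over $l$ bounds $V_1/V_\infty$ by
$$\frac1N\Big(2(N-1)+\frac{N-2}{N-1}\Big)=2-\frac1{N-1}.\qquad∎$$

### 6.3 Omitted proofs from Section 4

**Proof of Proposition 4.** The matrix $M$ is within $C\sigma_3(M)$ of a matrix of rank at most two. So we may assume that its row space $E$ has dimension at most two.

Extend each vector by a first coordinate that makes its sum zero. By max-flow min-cut on the complete graph, $\|v\|_{\rm cut}\le1$ holds exactly when $v(i)=\sum_jt_{ij}$ for some antisymmetric matrix $t$ with entries in $[-1,1]$.

The unit ball of $(E,\|\cdot\|_{\rm cut})$ has finitely many vertices. They define a quotient map $\ell_1^n\to E$, whose adjoint embeds $E^*$ isometrically in $\ell_\infty^n$. The projection theorem of §2, after taking adjoints, gives a right inverse $E\to\ell_1^n$ of norm at most $4/3$. Now lift each vertex to a matrix $t$ as above. We obtain a linear map $L$ from $E$ to antisymmetric matrices with
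$$v(i)=\sum_j(Lv)_{ij},\qquad|(Lv)_{ij}|\le\tfrac43\|v\|_{\rm cut}.$$
The claim follows from $\operatorname{tr}M=\sum_iv_i(i)=\sum_{i<j}(L(v_i-v_j))_{ij}$. ∎

**Bands in planar annuli.** Choose a root in each component of $\Gamma$, and let $u$ be the distance to the root. Let $Y$ be a component of an annulus $\{b\le u\le b+w\}$. Let $v$ be the path distance within $Y$ from some point $o\in Y$. A *band* is a component $X$ of $\{x\in Y:t\le v(x)\le t'\}$.

**Lemma 1.** *Every band $X$ has at most two "centers" $c\in X$ such that each $x\in X$ is within distance $v(x)-t+8w$ of a center. In particular $\operatorname{diam}X\le4(t'-t+8w)$. Distances here are those of $\Gamma$.*

*Proof.* If $b\le0$, then $\operatorname{diam}Y\le2w$. If $t\le4w$, take as center a point of $X$ where $v=\max(t,0)$, and travel through $o$.

Otherwise, each $x\in X$ is within $v(x)-t$ of $X\cap\{v=t\}$. It suffices to show that this set has no three points $x_1,x_2,x_3$ at mutual distances greater than $8w$. Suppose it does. Let $I_i$ be the final open segment, of length $4w$, of a shortest path in $Y$ from $o$ to $x_i$. From the midpoint of $I_i$, follow a shortest path towards the root until $u=b$. This second path $I_i'$ lies in $Y$ and has length at most $w$, so $t-3w\le v\le t-w$ on it.

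The set $I_i\cup I'_i$ is connected and lies within $4w$ of $x_i$, so these three sets are disjoint. Each of them avoids, but is adjacent to, each of the disjoint connected sets $\{u<b\}$, $\{v\le t-4w\}$ and $X$ in this component of $\Gamma$. This is a $K_{3,3}$ minor, contradicting planarity.

The diameter bound holds because $X$ is connected and covered by two balls of radius $t'-t+8w$. ∎

**Proof of Proposition 5.** We may assume $m\ge3$. In this proof $C$ depends only on $m$. Fix an integer $n\ge3$.

*Step 1: a good scale.* For each $w>0$ there is a partition of weight at most $2/w$ whose cells have diameter at most $36w$. Indeed, cut where $u$ lies in a random translate of $w\mathbb Z$, then do the same with $v$ in each annulus component. Each round has expected weight at most $1/w$, and Lemma 1 bounds the diameters.

Start with the trivial partition $\mathcal P_0$ and $L_0=K_0+1$. Put $s_j=1/(200nL_j)$. Let $\mathcal P_{j+1}$ be the common refinement of $\mathcal P_j$ and a partition as above with $w=s_j/n$. Put $L_{j+1}=L_j+4n/s_j$. Then $K_0+2\,\mathrm{weight}(\mathcal P_j)\le L_j$.

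The function $g=(h'F^T,\,u'F)/\ell$ does not depend on orientations and satisfies $|g|^2\le2$. Let $g_j$ be its average on the cells of $\mathcal P_j$, for the measure with density $\ell$. The increments $g_{j+1}-g_j$ are orthogonal. So for some $j<2n^2$,
$$\int|g_{j+1}-g_j|\,\ell\le1/n .\tag{2}$$
We show that $\mathcal P_j$ is the required partition. Write $s=s_j$.

On a cell $A$ of $\mathcal P_j$, write $g_j=(M,q)$ and $\sigma_A=\sigma_3(M)$. We ignore cells with $\sigma_A=0$. By interlacing, the restriction of $M$ to $q^\perp$ has two singular values at least $\sigma_A$. So there are a matrix $T_A$ of norm at most $1$ and an orthogonal projection $\Pi_A$ of rank two with
$$MT_A=\sigma_A\Pi_A,\qquad q^TT_A=0 .\tag{3}$$

*Step 2: a test field.* Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Put
$$\theta(r)=\min(1,\,r/s,\,n-r/s)_+,\qquad\xi(y)=y/\sqrt{|y|^2+s^2}.$$
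An index $\alpha$ consists of:

- an integer $i$ and a component $Y$ of $\{|u-is|\le s\}$, with a fixed choice of $v$ on $Y$;
- a number $t\in s\mathbb Z$ and a band $X\subset Y$ with levels $t$ and $t+ns$;
- a center $c$ of $X$.

By Lemma 1, $\operatorname{diam}X\le4(n+16)s<1/2$. So on $X$ we can regard $h-h(c)$ as a Lipschitz map into $\mathbb R^m$, of norm at most $\operatorname{dist}(\cdot,c)$. Define on all of $\Gamma$
$$\Psi_A=\sum_\alpha\beta_\alpha\,T_A\,\xi(y_\alpha),\qquad\beta_\alpha=\chi(u/s-i)\,\theta(v-t)\mathbf 1_X,\qquad y_\alpha=\Pi_A(h-h(c)).$$
Each term vanishes on the boundary of $X$, so it is Lipschitz on $\Gamma$. Each point lies in $X$ for at most $Cn$ indices. Integration by parts gives
$$\sum_A\Big|\int_A\Psi_A'\cdot F\Big|\le CnL_j\le C/s .\tag{4}$$

*Step 3: expanding the derivative.* Since $\sum_t|\theta'(v-t)|\le2/s$ almost everywhere, the terms containing $\theta'$ contribute at most $C/s$ in total.

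The other terms have the form $\int_A\langle\Xi_A,g\rangle\ell$. The coefficient field $\Xi_A$ is bounded by $Cn/s$ and is $Cn/s^2$-Lipschitz on $\Gamma$. Replacing $g$ by $g_{j+1}$ costs at most $C/s$ in total, because the cells of $\mathcal P_{j+1}$ have diameter at most $36s/n$. Replacing $g_{j+1}$ by $g_j$ costs at most $C/s$, by (2).

After these replacements, (3) kills the terms containing $\chi'$. The remaining integrand is $\ell$ times
$$\sigma_A\sum_\alpha\beta_\alpha\operatorname{tr}\big(D\xi(y_\alpha)\Pi_A\big)\ \ge\ \sigma_A\sum_\alpha\frac{\beta_\alpha}{\sqrt{|y_\alpha|^2+s^2}},$$
where the inequality uses $\operatorname{rank}\Pi_A=2$.

Fix a point, and an $i$ with $\chi(u/s-i)>0$ there. For each $t$ with $s\le v-t\le(n-1)s$, Lemma 1 provides a center with $|y_\alpha|\le v-t+16s$. Summing a harmonic series in $t$, and then summing over $i$, shows that the last sum is at least $(\log n)/(Cs)$. With (4) we obtain
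$$\sum_A\sigma_3\Big(\int_Ah'F^T\Big)=\sum_A\sigma_A\int_A\ell\le\frac C{\log n}.$$
Choose $n$ with $C/\log n\le\varepsilon$, and take $K=L_{2n^2}$. ∎

**Geometry of the optimal plan.** We return to the graph $G$. Write $\hat x$ for the lower left corner of the square containing $x$. Write $d\psi(e)$ for the increment of a function $\psi$ along an edge $e$.

**Lemma 2.**

1. *The edges of a square $U$ have length comparable to $\operatorname{diam}U$, and $\operatorname{dist}(U,P)\le C\operatorname{diam}U$. The edges of the squares contained in a set $\Omega$ satisfy $\sum|e|^2\le C\operatorname{area}(\Omega)$.*
2. *A square $U$ met by a leg of $\tau$ lies in $B_\tau$. The tip of that leg, and all squares met between $U$ and the tip, lie within $C\operatorname{diam}U$ of $U$.*
3. *The tuples of depth at most $\kappa$ whose discs contain a given point have total weight at most $\kappa$. The union of the discs of the tuples of depth greater than $\kappa$ has area at most $CV/\kappa$.*
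4. *For $\psi\in\Phi$ there are $t_e\ge0$ with $|d\psi(e)|\le C|e|^2+t_e$ and $\sum_et_e\le CV$. Moreover $\sum_{p\in P}|\psi(p)-\psi(\hat p)|\le CV$, and $\sum_\tau w_\tau|\psi(x_i)-\psi(x_j)|\le CV$ for all $i,j$.*

*Proof.* (1) The function $\omega$ is $1$-Lipschitz. By maximality, $\operatorname{diam}U\le\omega\le4\operatorname{diam}U$ on $U$. So touching squares have comparable sizes. Also $\operatorname{dist}(\cdot,P)\le\omega$, and the squares have disjoint interiors.

(2) On a leg of $\tau$ we have $\omega\le2r_\tau$, which gives the first claim. For the second, it suffices to prove $|x-x_i|\le(4N+1)\omega(x)$ for $x\in[z_\tau,x_i]$.

Let $\tau'$ attain $r=\omega(x)$, so that $z_{\tau'}$ and $x_i'$ are within $r$ of $x$. Exchanging the $i$-th entries of $\tau$ and $\tau'$ cannot lower the cost. This reads
$$\langle x_i-x_i',\,z_\tau-z_{\tau'}\rangle\ge|x_i-x_i'|^2/N .\tag{5}$$
Put $a=|x-x_i|$ and $b=|x-z_\tau|$. The left side of (5) is at most $-ab+(a+b)r+r^2$, so $\min(a,b)\le3r$. Inequality (5) also gives $|x_i-x_i'|\le N|z_\tau-z_{\tau'}|$, so $a\le N(b+r)+r$. In either case $a\le(4N+1)r$.

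(3) All the tuples in the first claim are counted in the depth of the one with smallest radius. For the second claim, $\sum_{\tau}w_{\tau}\mathbf 1_{3B_{\tau}}$ exceeds $\kappa$ on the union and has integral at most $CV$.

(4) Choose $p(e)\in P$ within $C|e|$ of $e$. Then $|d\psi(e)|\le C|e|^2+|e|\rho_{p(e)}$. Let $t_e=|e|\rho_{p(e)}$ if $|e|\le\rho_{p(e)}$, and $t_e=0$ otherwise. By (1), at most $C$ edges with $p(e)=p$ have length in a given dyadic range. So the $t_e$ with $p(e)=p$ sum to at most $C\rho_p^2$.

Next, $|\psi(p)-\psi(\hat p)|\le C(\omega(p)^2+\rho_p^2)$ and $|\psi(x_i)-\psi(x_j)|\le C(r_\tau^2+\rho_{x_i}^2)$. The tuples containing $p$ have total weight $1$, and each satisfies $\omega(p)\le2r_\tau$. Summing proves both bounds. ∎

We will use planar duality in the following form. The jumps of a function on the faces of $G$ form a divergence-free flow on $G$. Conversely, every divergence-free flow with values in an abelian group arises in this way.

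**Proof of Proposition 6.** *Step 1: thresholds.* Put $\kappa_0=\varepsilon^2$. Let $K_j\ge1/\kappa_j$ be a constant given by Proposition 5 for the parameters $(N-1,\varepsilon,1/\kappa_j)$, and put $\kappa_{j+1}=\varepsilon/K_j$.

For some $j\le1/\varepsilon$, the tuples with depth in $(\kappa_{j+1},\kappa_j]$ have total cost at most $\varepsilon V$. Call them *medium*, and call the deeper ones *heavy*. Set $\kappa=\kappa_{j+1}$, $\bar\kappa=\kappa_j$ and $\bar K=K_j$.

The families $a$ satisfying (a), and (b) with the constant $C\bar K$, form a compact convex set. For $\phi=(\phi_2,\dots,\phi_N)\in\Phi^{N-1}$, the quantity $\sum_i\int\phi_i\,dR_i$ is affine in $a$ and linear in $\phi$. By the minimax theorem, it suffices to fix $\phi$ and find such an $a$ making this quantity at most $C\varepsilon V$.

*Step 2: the dual graph.* Replace each leg by a walk in $G$ from $\hat z_\tau$ to $\hat x_i$. The walk follows in order the boundaries of the squares met by the leg, using a simple arc of each. Put $\ell(e)=|e|^2+|d\phi(e)|$. By Lemma 2, any set $\mathcal T$ of tuples of depth at most $t$ satisfies
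$$\sum_{\tau\in\mathcal T}w_\tau\,\ell(\text{walks of }\tau)\le C\sum_{\tau\in\mathcal T}w_\tau r_\tau^2+CtV .\tag{6}$$

Define a flow $f=(f_2,\dots,f_N)$ on $G$ by
$$f_i=\sum_\tau w_\tau\,(\text{walk to }\hat x_i-\text{walk to }\hat x_1).$$
Its divergence is integral, since the $\nu_i$ are clouds. So modulo $\mathbb Z^{N-1}$, it is the jump of a function $h$ on the faces with values in $\mathbb R^{N-1}/\mathbb Z^{N-1}$.

Let $E_0$ consist of the edges of the squares met by heavy legs. Lemma 2 gives $\ell(E_0)\le CV/\bar\kappa$. Let $\Gamma$ be the planar dual of $G$ with the edges dual to $E_0$ deleted. Give the dual edge $e^*$ weight $\ell(e)$, and length $|f(e)|$ plus a sufficiently small positive number. Extend $h$ affinely along $e^*$ with increment $f(e)$, and put $F(e^*)=d\phi(e)$.

Then $h$ is $1$-Lipschitz, and $\int_\Gamma\ell\le CV$ by (6). The increments of $\phi$ around a face sum to zero, so $\sum|\operatorname{div}F|\le2\ell(E_0)$. Apply Proposition 5 after dividing $\ell$ and $F$ by $CV$. We obtain cells with
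$$\sum_A\sigma_3\Big(\int_Ah'F^T\Big)\le C\varepsilon V.$$
Let $H$ consist of $E_0$ and the edges whose duals are cut. Then $\ell(H)\le C\bar KV$.

*Step 3: back to tuples.* Let $M_A$ be the matrix with rows
$$v_i^A=\sum w_\tau(\phi(x_i)-\phi(x_1)),$$
where the sum is over the light tuples such that the face containing $z_\tau$ belongs to $A$. We claim that
$$\sum_A\Big|M_A-\int_Ah'F^T\Big|\le C\varepsilon V .\tag{7}$$

The integral is the sum of the matrices $f(e)\,d\phi(e)^T$, each multiplied by the fraction of $e^*$ lying in $A$. Expand $f$ into walks. Heavy tuples contribute nothing. Medium tuples contribute at most $C\varepsilon V$ in total, by (6).

Consider a light leg. Until it first meets a square having an edge $e\in H$, the duals of all steps of its walk lie entirely in the cell of $z_\tau$. By parts 1 and 2 of Lemma 2, the squared lengths of the remaining steps sum to at most $C|e|^2$. By part 3, the light tuples whose legs meet a square adjacent to any given edge have total weight at most $\kappa$. With part 4, reassigning all these remaining steps to the cell of $z_\tau$ therefore costs at most
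$$C\kappa\sum_{e\in H}|e|^2+C\kappa V\le C\varepsilon V.$$

The sums along the walks now telescope to $\phi(\hat x_i)-\phi(\hat x_1)$. Removing the hats costs at most $C\kappa V$, by parts 3 and 4. This proves (7), and hence $\sum_A\sigma_3(M_A)\le C\varepsilon V$.

*Step 4: the coefficients.* For each $A$ and $i<j$, choose $S$ attaining $\|v_j^A-v_i^A\|_{\rm cut}$. On the faces in $A$, set $a_{S,ij}=\pm4/(3n_S)$ with the sign of $(v_j^A-v_i^A)(S)$. Set the coefficients of the other subsets to zero. Then (a) holds. So does (b), since jumps occur only across $H$. By Proposition 4,
$$\sum_i\int\phi_i\,dR_i=\sum_A\Big(\operatorname{tr}M_A-\frac43\sum_{i<j}\|v_j^A-v_i^A\|_{\rm cut}\Big)\le C\varepsilon V .$$
Since $j\le 1/\varepsilon$ in Step 1, both $C\bar K$ and $1/\kappa$ are bounded in terms of $N$ and $\varepsilon$. ∎

**Absorbing residuals and rounding masses.** The last proof needs two more lemmas.

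**Lemma 3.** *Let $\mu,\mu'\ge\eta\lambda$ be measures on $P$ of equal mass, with $\eta>0$. Put $D=\|\mu-\mu'\|_*$. Then $W_2^2(\mu,\mu')\le C\big(D+D^2/(\eta V)\big)$.*

*Proof.* By Kantorovich duality, $W_2^2=\int\alpha\,d\mu-\int\beta\,d\mu'$ for some $\alpha,\beta$ with $\alpha(p)-\beta(p')\le|p-p'|^2$ on $P\times P$. Put $s=\beta-\alpha\ge0$ and $\Sigma=\sum_ps(p)$. Define
$$\psi(x)=\min_{y\in P}\big(\beta(y)+2|x-y|^2\big).$$
Then $\alpha\le\psi\le\beta$ on $P$. If $y$ attains the minimum at $x$, then for every $p\in P$,
$$\alpha(p)-|p-y|^2+2|x-y|^2\le\beta(p)+2|x-p|^2 .$$
Since $|p-y|^2\le\frac32|x-y|^2+3|x-p|^2$, we get $|x-y|^2\le2s(p)+10|x-p|^2$. Hence $|\nabla\psi(x)|\le13(|x-p|+\sqrt{s(p)})$ almost everywhere, and so $\psi/\big(13(1+\sqrt{\Sigma/V})\big)\in\Phi$. Therefore
$$W_2^2\le\int\psi\,d(\mu-\mu')-\eta\Sigma\le13D\big(1+\sqrt{\Sigma/V}\big)-\eta\Sigma .$$
Maximize the right side over $\Sigma$. ∎

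**Lemma 4.** *Let $\Omega$ be a finite union of closed discs, each meeting $P$. Let $\mu\ge\lambda/k$ be finitely supported in $\Omega\cup P$. Assume that $\mu(Q)\in\frac1k\mathbb Z$ for every component $Q$ of $\Omega\cup P$. Then some $k$-quantized $Z$ satisfies $W_2^2(\mu,Z)\le C\operatorname{area}(\Omega)/k$.*

*Proof.* By Vitali's lemma we may replace the discs by the triples of a disjoint subfamily. The hypotheses persist, and the squared radii now sum to at most $C$ times the original area.

Order a finite subset of a disc of radius $r$ along a $\frac12$-Hölder space-filling curve. Then the squared diameters of consecutive blocks, which may share endpoints, sum to at most $Cr^2$. We use this twice.

First, assign each atom outside $P$ to a disc containing it. In each disc, cut the assigned mass into consecutive packets of mass $1/k$, and move each packet to one of its points. Move the remainder, of mass less than $1/k$, to a point of $P$ in the disc. This costs at most $Cr^2/k$ per disc.

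Second, for each disc $B$, join the points of $P\cap3B$ by a path with $\sum|e|^2\le Cr^2$. If two discs meet, the smaller lies in the triple of the larger. So points of $P$ in the same component of $\Omega$ become connected. Each component of the resulting graph on $P$ therefore has mass in $\frac1k\mathbb Z$.

Choose a rooted spanning tree in each component. Let each non-root vertex send to its parent the mass of its subtree reduced modulo $1/k$. This is possible because each vertex holds at least $1/k$. The result is $k$-quantized, and this step costs at most $\frac1k\sum|e|^2$. The triangle inequality concludes the proof. ∎

**Proof of Proposition 7.** Put $n_0=2^{N-1}$, $\ b=\lceil\varepsilon k\rceil$, $\ k'=k-Nn_0b$ and $\eta=b/k'$. For small $\varepsilon$ and $k\ge1/\varepsilon$, we have $k'\ge k/2$ and $\varepsilon\le\eta\le4\varepsilon$.

*Step 1: discrete coefficients.* Take $\kappa$ and $a$ from Proposition 6. Replace each $a_{S,ij}$ by $\eta\lfloor a_{S,ij}/\eta+\theta\rfloor$, with $\theta$ uniform in $[0,1]$, and redefine $y_S$ and $R_i$ by (1). Now (a) holds with $4/3+C\varepsilon$, and (c) persists by Lemma 2(4). By (b), for some $\theta$ the set $H'$ of edges across which a coefficient jumps satisfies $\sum_{H'}|e|^2\le CKV/\varepsilon$.

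*Step 2: the subproblems.* Let $V^L$ be the cost of the light tuples. Formula (1) describes $y_S$ as the result of moving mass $w_\tau|a_{S,ij}(z_\tau)|$ between $x_i$ and $x_j$. By Lemma 2(3), each point exports at most $C\kappa\le\eta/2$. Hence $\mu^S:=\eta\lambda+y_S\ge\eta\lambda/2$, and
$$\sum_S\frac{n_S}NW_2^2(\eta\lambda,\mu^S)\le\Big(\frac43+C\varepsilon\Big)V^L.\tag{8}$$
Let $\nu_i^S=\mu^S$ for $i\in S$, and $\nu^S_i=\eta\lambda$ otherwise. Also put
$$\nu_i^0=\nu_i-\nu_i^L+\nu_1^L+\eta\lambda,\qquad\mu^0=\sum_{\tau\text{ not light}}w_\tau\delta_{z_\tau}+\nu_1^L+\eta\lambda .$$
Then
$$\sum_iW_2^2(\mu^0,\nu_i^0)\le V-V^L.\tag{9}$$

*Step 3: integrality.* Let $\Omega$ be the union of the discs $B_\tau$ of non-light tuples and of a disc of radius $C|e|$ around each $e\in H'$. By Lemma 2, we can take the latter disc to contain $e$, a point of $P$, and the tip of every leg crossing $e$. Moreover $\operatorname{area}(\Omega)\le K'V$ with $K'=K'(N,\varepsilon)$.

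Let $Q$ be a component of $\Omega\cup P$. A non-light tuple lies in a single component together with its mean. So $\mu^0(Q)=\nu_1(Q)+\eta\lambda(Q)\in\frac1{k'}\mathbb Z$.

We claim that $y_S(Q)\in\eta\mathbb Z$. Fix $a=a_{S,ij}$. Each connected component of $H'$ is contained in $Q$ or disjoint from it. So the jumps of $a$ across the edges in $Q$ form a divergence-free flow. They are thus the jumps of a function $a_Q$ on the faces, with values in $\eta\mathbb Z$. The difference $a-a_Q$ is constant on $Q$, and we normalize it to vanish there.

A leg with tip in $Q$ crosses no edge of $H'$ outside $Q$, so $a(z_\tau)=a_Q(z_\tau)$. A leg with tip $x_i\notin Q$ crosses no edge of $H'$ in $Q$, so $a_Q(z_\tau)=a_Q(x_i)$. In both cases,
$$a(z_\tau)\mathbf 1_Q(x_i)=a_Q(z_\tau)-a_Q(x_i)\mathbf 1_{Q^c}(x_i).$$
Subtract the identities for $j$ and $i$, and sum over all tuples. Non-light tuples contribute zero on the left. Therefore
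$$\sum_{\tau\text{ light}}w_\tau\, a(z_\tau)\big(\mathbf 1_Q(x_j)-\mathbf 1_Q(x_i)\big)=\int_{Q^c}a_Q\,d(\nu_i-\nu_j)\in\eta\mathbb Z .$$
This proves the claim, and so $\mu^S(Q)\in\frac1{k'}\mathbb Z$.

*Step 4: assembling.* For large $k$, Lemma 4 gives $k'$-quantized measures $Z^0$ and $Z^S$ within squared distance $CK'V/k'$ of $\mu^0$ and $\mu^S$ respectively.

The measures $\eta\lambda$ and $Z^S$ have a $k'$-quantized optimal plan. Moving a fraction $|S|/N$ of the way along it gives a $k'$-quantized measure. Its energy against $|S|$ copies of $Z^S$ and $N-|S|$ copies of $\eta\lambda$ is at most $\frac{n_S}NW_2^2(\eta\lambda,Z^S)$.

Let $\tilde\nu=\nu^0+\sum_S\nu^S$. By (8), (9), the triangle inequality and subadditivity,
$$V_{k'}(\tilde\nu)\le\Big(\frac43+C\varepsilon\Big)V\qquad\text{for }k\ge k_0(N,\varepsilon).$$

By (1), $\tilde\nu_i=\nu_i+n_0\eta\lambda-R_i$. Also $\tilde\nu_i\ge\nu^0_i\ge\eta\lambda$. So Lemma 3 and (c) give $W_2^2(\tilde\nu_i,\nu_i+n_0\eta\lambda)\le C\varepsilon V$. Since $1+Nn_0\eta=k/k'$, we also have
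$$W_2^2\Big(\nu_i+n_0\eta\lambda,\ \frac k{k'}\nu_i\Big)\le n_0\eta\sum_jW_2^2(\nu_j,\nu_i)\le C\varepsilon V .$$
Finally, $\sqrt{V_{k'}}$ is $1$-Lipschitz, and multiplication by $k/k'$ maps $k$-quantized measures bijectively onto $k'$-quantized ones. Hence
$$V_k(\nu)\le\frac k{k'}V_k(\nu)=V_{k'}\Big(\frac k{k'}\nu\Big)\le\Big(\frac43+C\sqrt\varepsilon\Big)V .\qquad∎$$
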